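# DebiFold: Debiasing Every Symmetric Feature Selection Method by Near-Optimal Prediction under I.I.D. Gaussian Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** High dimensional regression is often run in two steps: features are selected, and then their coefficients are estimated. One would like a second step that stays valid whatever the first step was. We study this question for i.i.d. Gaussian design, Gaussian noise, $p\asymp n$, and fixed coefficients that are bounded on the scale of their standard errors. No sparsity is assumed, and the selection method is arbitrary as long as it treats the features symmetrically. Our main theorem converts selection bias into prediction accuracy. If a method biases a partialling-out inference on even one coefficient, then polynomially many calls to it, given the noise level and the histogram of the coefficients, lower the prediction error of the underlying learner by $n^{-o(1)}$ per observation. This holds for every learner. We then propose DebiFold, which runs in almost linear time and knows neither the histogram, the noise level nor the selection method. In linear models where message passing has a stable and Bayes-optimal fixed point, DebiFold is asymptotically unbiased after every symmetric selection, and its intervals are valid and essentially shortest. Conversely, unbiasedness after every symmetric selection forces optimal prediction.

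## 1 Introduction

In genetic association studies and other screening problems, only a few of the candidate features are ever reported. They may be chosen by the Lasso, by stepwise search, by importance scores of a neural network, or by inspecting the estimates. The choice depends on the noise, so estimates that are unbiased for a fixed feature are biased for a reported one. Simultaneous intervals protect against every choice, but they are wider by a factor of order $\sqrt{\log p}$.

Xu and Bu [1] suggested another route. Their DebiNet accepts any selection method, treats the remaining features as a nuisance, predicts the response from them with a flexible learner, and draws inference from the residuals. The hope is that accurate prediction yields valid inference, even beyond the Donoho–Tanner transition, where the Lasso must miss true signals. Their analysis treats the selected set as fixed, and in their hardest experiment the nominal 95% intervals cover 83% of the selected coefficients. This leaves the question of whether good prediction can protect against arbitrary selection at all.

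We answer it in the partially linear model

$$y=X\theta+f(Z)+\epsilon, \tag{1.1}$$

with i.i.d. Gaussian $X$, Gaussian noise, bounded deterministic $\theta$ and $p\asymp n$, for all selection methods that treat the columns of $X$ symmetrically. We make three contributions.

1. We show that selection bias can be turned into a better predictor (Theorem 1). Correcting one biased coefficient would gain only $O(1/n)$ in prediction error. Our reduction gains $\exp(-C\sqrt{\log n})$, and it uses the learner and the selection method as black boxes.
2. For $f=0$, and when approximate message passing (AMP) has a stable and Bayes-optimal fixed point, we give one procedure that is valid after all such selections (Theorem 2). The selection may use unlimited computation, may read the output of the procedure, and may pick a single feature.
3. For $f=0$, we show that optimal prediction is necessary (Theorem 3). Where AMP is suboptimal, debiasing every selection requires beating AMP. If its fixed point is stable, an efficient selection method can defeat our procedure only by also beating AMP, by the margin in item 1.

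### 1.1 Related Work

**Feature selection and post-selection inference.** Simultaneous inference [2] handles arbitrary selection by widening the intervals. False coverage rate adjustments [3] widen them according to the size of the selected set. Conditional inference [4] requires a description of the selection event; see [5] for selective inference in proportional dimension. Bayesian inference is unaffected by selection [6], and Efron [7] used this through empirical Bayes for independent estimates. The equivalence between symmetric rules and a permutation prior comes from compound decision theory [8, 9]. We use these ideas. The difficulty in regression is that the posterior of each coefficient depends on all of the data, and a selection method can search for the one coordinate at which an approximation fails.

**Posterior marginals in proportional dimension.** The limiting Bayes risk is known [10, 11], as is the risk of AMP [12]. The closest result to Theorem 2 is due to Celentano, Fan, Lin and Mei [13], who approximate posterior marginals under a known i.i.d. prior. Such guarantees concern a typical coordinate and leave $o(p)$ coordinates uncontrolled, so they do not cover small selected sets. Estimation of the prior is studied in [14], and empirical Bayes selection with Lasso statistics in [15]. To our knowledge, Theorem 2 is the first result in this regime that holds for all coordinates at once, with deterministic coefficients of unknown histogram.

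**Calibration and prediction.** In multicalibration [16], a miscalibrated group yields a better predictor, with a gain proportional to the mass of the group. A single selected feature has mass $1/p$, and Theorem 1 removes almost all of this loss. Its proof borrows three devices: gradients of a Gaussian-smoothed black box [17], the blanket decomposition from privacy amplification [18], and validation by added noise [19].

## 2 Setup and Notation

In (1.1), $X\in\mathbb R^{n\times p}$ has i.i.d. $\mathcal N(0,1/n)$ entries and $\epsilon\sim\mathcal N(0,\sigma^2I)$ is independent of $X$. The controls $Z$ and the vector $f=f(Z)$ are deterministic. We write $|\cdot|$ for the Euclidean norm and $\ell=\log n$. For a known constant $B\ge2$ we assume

$$\max_j|\theta_j|\le B,\qquad |f|\le B\sqrt n,\qquad \sigma,\ p/n\in[1/B,B].$$

Let $\theta^\circ$ be the true coefficient vector and $\pi=p^{-1}\sum_i\delta_{\theta_i^\circ}$ its histogram.

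Before the analysis, the columns of $X$ are put in a uniformly random order. From then on $\theta$ is a uniform rearrangement of $\theta^\circ$, independent of $(X,\epsilon)$. A **symmetric rule** is any measurable, possibly randomized, function of the shuffled data $(X,y)$. It may depend on $Z,f,\sigma$ and $\pi$. Shuffling has no effect on a permutation-equivariant method such as the Lasso, and any other method becomes symmetric when it is given shuffled columns. Some restriction of this kind is needed, since a rule that knows $\theta$ can select any feature whose interval fails.

We describe a prediction $\hat y$ by its scaled residual $v=(y-\hat y)/\sigma^2$, and define the risk

$$\mathcal R(v)=\frac1n\,\mathbb E\Big|v-\frac{\epsilon}{\sigma^2}\Big|^2=\frac1{n\sigma^4}\,\mathbb E|\hat y-X\theta-f|^2 .$$

Let $\mathcal R^*$ be the smallest risk of a symmetric rule, and $\Pi_j^*$ the conditional law of $\theta_j$ given $(X,y)$. We write $\Pi\phi=\int\phi\,d\Pi$.

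## 3 Partially Linear Model with Feature Folds

Algorithm 1 partials out the other features and correlates the residual with $X_j$. It splits the features, so every fit uses all $n$ observations.

> **Algorithm 1: Partialling out with feature folds**
>
> **Input:** data, a partition of $[p]$ into folds, any learner.
>
> 1. For each fold $I$, fit $y\sim[X_{-I},Z]$ to obtain a scaled residual $v$ with $|v|\le2B\sqrt n$. Set $v_j=v$ for $j\in I$.
> 2. Define $\Lambda_j(b)=\exp\big(bX_j^\top v_j-b^2|v_j|^2/(2n)\big)$.
> 3. Report the law $\Pi_j(db)\propto\Lambda_j(b)\,\pi(db)$.

Step 3 uses the true histogram. Lemma C.1 shows that, for every learner, an estimate can replace it in means and intervals.

To measure validity, we call an **auditor** any symmetric rule that returns an index $J$ and a function $\phi:[-B,B]\to[-1,1]$. Its bias is

$$\mathrm{Bias}=\big|\mathbb E[\phi(\theta_J)-\Pi_J\phi]\big|.$$

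A linear $\phi$ tests the point estimate, and an indicator tests coverage. Drawing $J$ uniformly from a selected set tests the average over that set. Maximizing over $(J,\phi)$ for each data set gives

$$\sup_{\text{auditors}}\mathrm{Bias}=2\,\mathbb E\max_{j\le p}d_{TV}(\Pi_j^*,\Pi_j). \tag{3.1}$$

## 4 Selection Bias Improves Prediction

**Theorem 1.** *There is $C=C(B)$ such that the following holds for $n\ge C$. For every learner, partition and auditor, there is a symmetric rule $v^+$ with*

$$\mathcal R(v^+)\le\mathcal R(v_J)-e^{-C\sqrt{\log n}}\,\mathrm{Bias}^2+n^{-1/5}.$$

*Given $\pi$ and $\sigma$, it is computed by one run of Algorithm 1, $n^7+1$ calls to the auditor, and polynomially many other operations. In particular, every auditor satisfies*

$$\mathrm{Bias}^2\le e^{C\sqrt{\log n}}\Big(\mathbb E\max_j\frac1n\Big|v_j-\frac\epsilon{\sigma^2}\Big|^2-\mathcal R^*+n^{-1/5}\Big). \tag{4.1}$$

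No stability or continuity is required of the learner or the auditor. The learner may, for example, be an over-parameterized network.

*Proof of Theorem 1 (sketch).* Appendix B contains the complete argument. Given $y$ and the other columns, the coefficient $\theta_j$ shifts the column $X_j$ in the direction of the noise $\epsilon/\sigma^2$. Algorithm 1 acts as if the shift were in the direction $v_j$. A biased auditor must therefore be sensitive to moving the selected column along $\epsilon/\sigma^2-v_J$, which is the prediction error. We estimate the gradient of the smoothed auditor with respect to that column. This gradient is at most $C\sqrt{\log n}$ times the selection probability, and the selection probabilities sum to one, so no factor of $p$ is lost. A step along the gradient then improves the prediction. ∎

## 5 DebiFold: Debiasing with Message Passing

In this section and the next, $f=0$, $\sigma$ is fixed, $p/n\to\gamma$, and $\pi$ converges weakly to $\pi_\infty$. Put

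$$D=\lceil\ell^{3/4}\rceil,\qquad K=2^D,\qquad T=\lceil\ell^{2/3}\rceil .$$

For a law $\nu$, let $\eta_\nu(r,t)$ be the mean of the law proportional to $e^{rb/t-b^2/(2t)}\nu(db)$, and let $\eta_\nu'=\partial_r\eta_\nu$. Let $\mathrm{He}_k$ be the monic Hermite polynomials.

> **Algorithm 2: DebiFold**
>
> **Input:** shuffled data $(X,y)$, bound $B$, level $\alpha$.
>
> Split $[p]$ into $K$ folds of nearly equal size. For each fold $I$, do the following.
>
> **Estimation of the histogram:**
>
> 1. With $\tau_0^2=|y|^2/n$, let $\hat\mu_k$ be the average of $(\tau_0/B)^k\mathrm{He}_k(X_j^\top y/\tau_0)$ over $j\notin I$. Let $\hat\pi$ minimize $\max_{k\le D}|\int(b/B)^kd\nu-\hat\mu_k|$ over laws $\nu$ on the grid of mesh $B/K$ in $[-B,B]$.
>
> **Prediction of $y$:**
>
> 2. Start from $m^0=0$ and $z^0=y$. Keep $m_j^k=0$ for $j\in I$, and write $\tau_k^2=|z^k|^2/n$. For $k<T$ and $j\notin I$, set
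> $$r_j^k=m_j^k+X_j^\top z^k,\qquad m_j^{k+1}=\eta_{\hat\pi}(r_j^k,\tau_k^2),$$
> $$\beta_k=\frac1n\sum_{j\notin I}\eta'_{\hat\pi}(r_j^k,\tau_k^2),\qquad z^{k+1}=y-Xm^{k+1}+\beta_kz^k.$$
> 3. Let $v$ be the projection of $z^T/\tau_T^2$ onto the ball of radius $2B\sqrt n$.
>
> **Inference for $j\in I$:**
>
> 4. With $v_j=v$, set $\hat\Pi_j\propto\Lambda_j\hat\pi$, and let $\hat\theta_j$ be its mean. Let $C_j$ be a shortest interval of $\hat\Pi_j$-mass at least $1-\alpha$, extended by $\ell^{-1/4}$ on each side.

Steps 1–3 do not read $X_I$, so they form a learner for Algorithm 1. The total cost is $n^{2+o(1)}$ operations, which is almost linear in the size of $X$.

For $b\sim\nu$ and an independent $g\sim\mathcal N(0,1)$, let $\mathrm{mmse}_\nu(t)$ and $I_\nu(t)$ be the minimum mean squared error and the mutual information of the observation $b+\sqrt t\,g$. Define

$$\Psi(t)=\sigma^2+\gamma\,\mathrm{mmse}_{\pi_\infty}(t),\qquad \Phi(t)=\gamma I_{\pi_\infty}(t)+\frac12\Big(\log\frac t{\sigma^2}+\frac{\sigma^2}t-1\Big).$$

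Then $\Phi'(t)=(t-\Psi(t))/(2t^2)$. Let $t_*$ be the largest fixed point of $\Psi$, which is the one AMP reaches. Define $\Psi_n$ and $t_n$ in the same way from $(p/n,\pi)$. We use the following known result.

**Fact 5.1** (Theorem 1 of [11] for the Gaussian linear channel; see also [10]). *If the coefficients are i.i.d. from a fixed compactly supported law $\pi_\infty$ and $p/n\to\gamma$, then $n^{-1}I(\theta;y\mid X)\to\min_{t>0}\Phi(t)$.*

**Condition 5.2.** (i) $\Psi'(t_*)<1$. (ii) $t_*$ is the only minimizer of $\Phi$.

Part (ii) is the usual criterion for AMP to be Bayes-optimal. The condition does not require sparsity. Indeed, $\Psi'(t)=\gamma t^{-2}\,\mathbb E[\mathrm{Var}(b\mid b+\sqrt tg)^2]$, and both parts hold if $\Psi'<1$ at every fixed point. This gives two examples.

* If $\pi_\infty$ is log-concave, the conditional variance is at most $t$, so $\Psi'(t)\le(\Psi(t)-\sigma^2)/t$. The condition then holds for all $\gamma$ and $\sigma$.
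* If $\pi_\infty$ is any law on $[-B_0,B_0]$, the condition holds whenever $\gamma B_0^4<\sigma^4$.

Below, an average over the empty set is zero.

**Theorem 2.** *Under Condition 5.2 there are $c,C>0$ such that, with $\delta_n=\exp(-c(\log n)^{2/3})$, DebiFold has the following properties for large $n$.*

*(a) $\mathbb E\max_{j\le p}d_{TV}(\Pi_j^*,\Pi_j)\le\delta_n$.*

*(b) Every symmetric rule that returns a set $S\subseteq[p]$ and weights $w_j\in[-1,1]$ satisfies*

$$\Big|\mathbb E\frac1{|S|}\sum_{j\in S}w_j(\hat\theta_j-\theta_j)\Big|\le\delta_n, \tag{5.1}$$

$$\mathbb E\frac1{|S|}\sum_{j\in S}\big(\mathbb I\{\theta_j\notin C_j\}-\alpha\big)\le\frac C{\sqrt{\log n}}. \tag{5.2}$$

*(c) Fix $\alpha'<\alpha$. Let $C_j'$ be intervals given by any symmetric rule, and suppose that the left side of (5.2), formed with $C_j'$ and $\alpha'$, is at most $o(1)$ uniformly over symmetric $S$. Then with probability tending to one,*

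$$\mathrm{length}(C_j)\le\mathrm{length}(C_j')+4(\log n)^{-1/4}\quad\text{for all }j.$$

Inequality (5.2) controls the coverage over the selected set, which is the quantity reported in [1]. It holds for sets of every size.

*Proof of Theorem 2 (sketch).* In Appendix C we show that all folds have loss $\sigma^{-2}-1/t_n+O(e^{-cT})$, and that no symmetric rule has risk below $\sigma^{-2}-1/t_n-n^{-c}$. The gap is small enough to absorb the factor in (4.1). ∎

## 6 Necessity of Optimal Prediction

When $\Phi$ is minimized below $t_*$, AMP is suboptimal. In this hard phase, no first-order method with a bounded number of steps estimates $\theta$ better than AMP [20], and it is widely conjectured that no polynomial-time algorithm does.

**Theorem 3.**

*(a) Suppose that a symmetric estimator $\tilde\theta\in[-B,B]^p$ satisfies (5.1), with some bound $\delta$ in place of $\delta_n$, for all symmetric $(S,w)$. Then $\tilde v=(y-X\tilde\theta)/\sigma^2$ has $\mathcal R(\tilde v)\le\mathcal R^*+C\delta+e^{-cn}$. If $\delta\to0$ and $\Phi$ has a unique minimizer $t_0<t_*$, then*

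$$\mathcal R(\tilde v)\to\sigma^{-2}-1/t_0<\sigma^{-2}-1/t_*.$$

*(b) Assume only Condition 5.2(i), and fix $\delta>0$. If $n$ is large and a symmetric rule makes the left side of (5.1) or (5.2) exceed $\delta$, then there is a predictor with risk at most*

$$\sigma^{-2}-1/t_n-e^{-C\sqrt{\log n}}.$$

*Given $\pi$ and $\sigma$, it uses polynomially many operations and calls to that rule.*

Thus, under Condition 5.2(i), DebiFold is valid after every polynomial-time symmetric selection, unless a polynomial-time algorithm beats the AMP risk by $e^{-C\sqrt{\log n}}$. Excluding such an algorithm is a stronger hypothesis than the usual conjecture, which concerns a constant margin. We do not prove it.

## 7 Discussion

For i.i.d. Gaussian designs, the link between prediction and post-selection inference suggested in [1] holds in both directions. Excess risk well below $e^{-C\sqrt{\log n}}$ removes the bias of every symmetric selection, and vanishing excess risk is necessary.

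Several questions remain. Our proofs use independent Gaussian columns and bounded coefficients, and correlated designs would need a different notion of symmetry. We have verified near-optimality for AMP only, and not for trained neural networks. The factor $e^{C\sqrt{\log n}}$ may not be sharp. Finally, the choices of $D$, $K$ and $T$ serve the asymptotic proof, and we have not studied their finite-sample behavior.

---

# Supplementary Material

## A Preliminaries

Throughout, $n$ is large. The constants $c,C$ and the factor $\kappa=\exp(C\sqrt\ell)$ may change from line to line. In Appendices A and B they depend only on $B$. "With high probability" means with probability $1-O(n^{-9})$. The bounds $\|X\|_{op}\le C$, $\max_j|X_j|\le2$ and $|\epsilon|\le2\sigma\sqrt n$ fail with probability at most $e^{-cn}$.

Let $\mathbb P_\theta$ be the law of $(X,y)$ given the arrangement $\theta$. Let $\mathbb P_\theta^j$ be this law with $\theta_j$ replaced by zero. Under $\mathbb P_\theta^j$, the vector $x=\sqrt nX_j$ is standard normal and independent of $\mathcal D_j=(X_{-j},y)$. Write $e_a(x)=\exp(x^\top a-|a|^2/2)$ for the density of $\mathcal N(a,I)$ relative to $\mathcal N(0,I)$.

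**Lemma A.1.** *Let $G$ take values in $[0,1]$.*

*(i) If $x$ is standard normal and $|a|\le C$, then $\mathbb EG(x+a)\le\kappa\,\mathbb EG(x)+n^{-10}$.*

*(ii) $\mathbb E_\theta G\le\kappa\,\mathbb E^j_\theta G+2n^{-10}$, and the same holds with the two laws exchanged.*

*(iii) Let $L=d\mathbb P_\theta/d\mathbb P^j_\theta$, $\epsilon^j=y-X_{-j}\theta_{-j}-f$ and $a=\theta_j\epsilon^j/(\sigma^2\sqrt n)$. Then*

$$\mathbb E_\theta^j\big[G\,|L-e_a(x)|\big]\le Cn^{-1/3}\,\mathbb E_\theta G+n^{-10}.$$

*Proof.* Under $\mathcal N(a,I)$, the density $e_a$ exceeds $\exp(|a|^2/2+5|a|\sqrt\ell)$ with probability at most $n^{-10}$. This gives (i). For (ii), condition on $X$ and apply (i) to the noise, which is shifted by $\pm X_j\theta_j$.

For (iii), the Gaussian likelihood gives

$$\log\frac L{e_a(x)}=\frac{\theta_j^2}{2\sigma^2}\Big(\frac{|\epsilon^j|^2}{n\sigma^2}-|X_j|^2\Big).$$

This is $O(n^{-1/3})$ outside an event of $\mathbb P^j_\theta$-probability $e^{-cn^{1/3}}$. On that event we use Cauchy–Schwarz, since $L$ and $e_a(x)$ have bounded second moments. ∎

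The next lemma says that the remaining columns barely reveal which coefficient was removed. Let $Q^i$ be the law of $\mathcal D_j$ when the coefficients of $X_{-j}$ are a uniform rearrangement of $\theta^\circ_{-i}$ and the coefficient of $X_j$ is zero.

**Lemma A.2.** *If $|G|\le2$, then $|Q^iG-Q^1G|\le Cn^{-1/3}Q^i|G|+Cn^{-10}$.*

*Proof.* We use the decomposition of [18]. On the event $\|X_{-j}\|_{op}\le C_0$, put $s=\sigma/C_0$ and write $\epsilon=X_{-j}\xi+\epsilon'$. Here $\xi\sim\mathcal N(0,s^2I)$ and $\epsilon'\sim\mathcal N(0,\sigma^2I-s^2X_{-j}X_{-j}^\top)$ are independent given $X_{-j}$. The data are then a randomized function of a shuffled list of $p-1$ independent normal variables of variance $s^2$. Under $Q^i$ and $Q^1$, the two lists share $p-2$ means. Call the remaining means $b$ and $b'$.

Let $\varphi_s$ be the $\mathcal N(0,s^2)$ density, and write $\min_{|u|\le B}\varphi_s(x-u)=\rho\,\nu(x)$, where $\nu$ is a density and $\rho\ge c$. Each shared variable can be drawn from $\nu$ with probability $\rho$, and from a residual law otherwise. Condition on which shared variables are residual draws and on their values. This information has the same law in both cases. The number $N$ of draws from $\nu$ is at least $cn$, except with probability $e^{-cn}$.

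The other $N+1$ values, in random order, have density

$$R_b=\frac1{N+1}\sum_{k=0}^N\frac{\varphi_s(x_k-b)}{\nu(x_k)}$$

relative to $\nu^{\otimes(N+1)}$, or $R_{b'}$ in the second case. Each summand has mean one under $\nu$ and is at most $Ce^{C|x_k|}$. Hence each of its moments is bounded, under $\nu$ and under both normal laws. By the inequalities of Rosenthal and Markov, $R_b$ and $R_{b'}$ both equal $1+O(n^{-1/3})$, except with probability $O(n^{-10})$ under either law. Comparing the two densities on this event proves the claim. ∎

## B Proof of Theorem 1

The random seeds of the learner and the auditor are drawn once and reused in all calls. We condition on them and average at the end.

### B.1 Probing the auditor

Fix $j$ and $\mathcal D_j$. For $x\in\mathbb R^n$, run the auditor with the $j$-th column replaced by $x/\sqrt n$ and with $y$ unchanged. Let $(J',\phi')$ be its output, and let $\Pi_j'$ be the law from Algorithm 1 for these data. The residual $v_j$ is not affected by the replacement. Define

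$$\Gamma_j(x,b)=\mathbb I\{J'=j\}\big(\phi'(b)-\Pi_j'\phi'\big)\in[-2,2].$$

Then $\mathrm{Bias}=|\sum_j\mathbb E\,\Gamma_j(\sqrt nX_j,\theta_j)|$. For the modified data, $\Lambda_j(b)=e_{bv_j/\sqrt n}(x)$. Therefore

$$\int\Gamma_j(x,b)\,e_{bv_j/\sqrt n}(x)\,\pi(db)=0\quad\text{for every }x. \tag{B.1}$$

The probes are built as follows. Run the auditor on the data to obtain $J$. Draw independent standard normal vectors $g_0,\dots,g_N\in\mathbb R^n$ with $N=n^7$, and put $x'=(\sqrt nX_J+g_0)/\sqrt2$. For each of the at most $p$ points $b$ in the support of $\pi$, let $u_b$ be the unit vector along

$$\frac1N\sum_{k=1}^Ng_k\,\Gamma_J\Big(\frac{x'+g_k}{\sqrt2},b\Big). \tag{B.2}$$

If this vector is zero, take any fixed unit vector. The same $N$ calls serve all $b$. Set

$$\Delta=\frac1{\sqrt n}\max_b\big|u_b^\top(\epsilon/\sigma^2-v_J)\big|.$$

**Lemma B.1.** $\mathrm{Bias}\le\kappa\,(\mathbb E\Delta+n^{-1/3})$.

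*Proof.* Fix $\theta$ and $j$. Put $b=\theta_j$ and $\hat a=bv_j/\sqrt n$, and let $a$ be as in Lemma A.1(iii). Both vectors are determined by $\theta$ and $\mathcal D_j$. For a standard normal $x$, define

$$H_j(b)=\mathbb E_x\Gamma_j(x+bv_j/\sqrt n,b).$$

This is a function of $b$ and $\mathcal D_j$ only.

*Step 1: the true shift.* By Lemma A.1(iii),

$$\big|\mathbb E_\theta\Gamma_j(\sqrt nX_j,b)-\mathbb E_\theta^j\,\mathbb E_x\Gamma_j(x+a,b)\big|\le Cn^{-1/3}\,\mathbb P_\theta(J=j)+2n^{-10}. \tag{B.3}$$

*Step 2: replacing $a$ by $\hat a$.* Condition on $\mathcal D_j$ with $|\epsilon^j|\le2\sigma\sqrt n$, so that $|a|,|\hat a|\le C$. The complement has exponentially small probability. Let

$$F(x')=\mathbb E_g\,\Gamma_j\Big(\frac{x'+g}{\sqrt2},b\Big),$$

and let $W(x')$ be the probability, over $g$, that the auditor selects $j$ at the input $(x'+g)/\sqrt2$. Gaussian differentiation gives $\nabla F(x')=\mathbb E_g[g\,\Gamma_j((x'+g)/\sqrt2,b)]$. Project this on a unit vector $u$, and split the expectation according to whether $|u^\top g|\le5\sqrt\ell$. We obtain

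$$|\nabla F(x')|\le10\sqrt\ell\,W(x')+n^{-10}. \tag{B.4}$$

Also $|\nabla F|\le2$.

For standard normal $x'$ we have $\mathbb E_x\Gamma_j(x+a,b)=\mathbb E_{x'}F(x'+\sqrt2a)$, and likewise for $\hat a$. Integrate along the segment from $\hat a$ to $a$, and remove the shift by Lemma A.1(i). This gives

$$\big|\mathbb E_x\Gamma_j(x+a,b)-H_j(b)\big|\le\kappa\,\mathbb E_{x'}\big|(a-\hat a)^\top\nabla F(x')\big|+Cn^{-10}. \tag{B.5}$$

The average (B.2), formed at $(j,x')$, estimates $\nabla F(x')$ with mean squared error at most $4n/N$. Its direction $u_b$ therefore satisfies $\mathbb E\big||\nabla F|u_b-\nabla F\big|\le4n^{-3}$. By (B.4), the right side of (B.5) is at most

$$\kappa\,\mathbb E\big[W(x')\,|(a-\hat a)^\top u_b|\big]+\kappa n^{-3}.$$

The vectors $x'$ and $x=(x'+g)/\sqrt2$ are standard normal with correlation $1/\sqrt2$. We may thus draw $x=\sqrt nX_j$ first and put $x'=(x+g_0)/\sqrt2$, exactly as in the construction of the probes. The last expectation then equals

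$$\mathbb E_\theta^j\big[\mathbb I\{J=j\}\,|(a-\hat a)^\top u_b|\ \big|\ \mathcal D_j\big].$$

Average over $\mathcal D_j$ and return to $\mathbb P_\theta$ by Lemma A.1(ii). Under $\mathbb P_\theta$ we have $\epsilon^j=\epsilon+bX_j$, so $|(a-\hat a)^\top u_b|\le B\Delta+C|X_j|/\sqrt n$ on $\{J=j\}$. Together with (B.3), this yields

$$\big|\mathbb E_\theta\Gamma_j(\sqrt nX_j,\theta_j)-\mathbb E^j_\theta H_j(\theta_j)\big|\le\kappa\,\mathbb E_\theta\big[\mathbb I\{J=j\}(\Delta+n^{-1/3})\big]+n^{-2}. \tag{B.6}$$

*Step 3: averaging over the shuffle.* The average of $\mathbb E^j_\theta H_j(\theta_j)$ over $\theta$ is $p^{-1}\sum_iQ^iH_j(\theta_i^\circ)$. If each $Q^i$ is replaced by $Q^1$, this is zero by (B.1).

By Lemma A.1(i) and (ii), $\mathbb E_\theta^j|H_j(\theta_j)|\le\kappa\,\mathbb P_\theta(J=j)+n^{-9}$. Lemma A.2 therefore bounds the cost of the replacement by $\kappa n^{-1/3}\,\mathbb P(J=j)+n^{-2}$. Add this to the average of (B.6) and sum over $j$. Since $\sum_j\mathbb I\{J=j\}=1$, the lemma follows. ∎

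### B.2 From probes to a predictor

It remains to find the best probe and the right step size. Let $\omega=n^{-3/8}$, draw $\xi\sim\mathcal N(0,I_n)$, and put

$$\tilde y=y+\omega\xi,\qquad\tilde\epsilon=\epsilon+\omega\xi,\qquad\tilde\sigma^2=\sigma^2+\omega^2.$$

Run Algorithm 1, the auditor and the probes on $(X,\tilde y)$. Call the selected residual $\tilde v$ and the probes $\tilde u_b$.

Given $\theta$, $X$, $\tilde\epsilon$ and all these outputs, the vector $\check v=\tilde\sigma^2\xi/(\sigma^2\omega)$ is normal with mean $\tilde\epsilon/\sigma^2$ and covariance $\tilde\sigma^2(\sigma\omega)^{-2}I$. Define

$$c_b=\tilde u_b^\top(\tilde\epsilon/\sigma^2-\tilde v),\qquad\hat c_b=\tilde u_b^\top(\check v-\tilde v),\qquad\zeta=\max_b|\hat c_b-c_b|.$$

The $\hat c_b$ are observable, and $\mathbb E\zeta^2\le C\ell/\omega^2$. Choose $b$ to maximize $|\hat c_b|$, and set $v^+=\tilde v+\hat c_b\tilde u_b$. Since $|c_b|\ge\max_{b'}|c_{b'}|-2\zeta$,

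$$\Big|v^+-\frac{\tilde\epsilon}{\sigma^2}\Big|^2=\Big|\tilde v-\frac{\tilde\epsilon}{\sigma^2}\Big|^2-c_b^2+(\hat c_b-c_b)^2\le\Big|\tilde v-\frac{\tilde\epsilon}{\sigma^2}\Big|^2-\frac12\max_{b'}c_{b'}^2+5\zeta^2 .$$

By Pinsker's inequality, the laws of $\tilde\epsilon$ and $\epsilon$ are within total variation distance $C\omega^2\sqrt n$. After division by $n$, the first two terms on the right are bounded by $C(1+|\tilde\epsilon|^2/n)$. Their expectation is therefore $\mathcal R(v_J)-\frac12\mathbb E\Delta^2+O(\omega^2\sqrt n)$. Replacing $\tilde\epsilon$ by $\epsilon$ on the left costs $O(\omega)$. Hence

$$\mathcal R(v^+)\le\mathcal R(v_J)-\tfrac12\mathbb E\Delta^2+C\ell n^{-1/4}.$$

Lemma B.1 gives $\mathbb E\Delta^2\ge\kappa^{-1}\mathrm{Bias}^2-n^{-2/3}$, which proves the first claim. Inequality (4.1) follows from $\mathcal R(v^+)\ge\mathcal R^*$. ∎

## C Proof of Theorem 2

### C.1 Estimating the histogram

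Step 1 of Algorithm 2 is a form of the denoised method of moments [21]. The next lemma holds in the general model of Section 2.

**Lemma C.1.** *Fix $C_1$. For each fold, the following holds with high probability. For all $|u|\le C_1\sqrt\ell$ and $0\le q\le C_1$, the laws proportional to $e^{ub-qb^2}\hat\pi(db)$ and $e^{ub-qb^2}\pi(db)$ have first two moments within $Ce^{-D/2}$ of each other, and Wasserstein distance $W_1\le C/D$. For any learner, these bounds apply to $\hat\Pi_j$ and $\Pi_j$ with high probability.*

*Proof.* Fix $\theta$. Given $y$, the part of $X^\top y$ orthogonal to $\theta$ is $\tau_0$ times a standard normal vector on that subspace. If $\theta\ne0$, the component along $\theta$ is $(X\theta)^\top y/|\theta|=|\theta|+O(\ell)$ with high probability. So there is a standard normal $g$, independent of $y$, such that with high probability

$$|X^\top y-\theta-\tau_0g|\le C\ell,\qquad c\le\tau_0\le C.$$

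We have $\mathbb E_g[\tau_0^k\mathrm{He}_k(\theta_j/\tau_0+g_j)]=\theta_j^k$. For $k\le D$, each fixed moment of these variables is at most $(C\ell)^{CD}=n^{o(1)}$. The same bound holds for $\mathrm{He}_k'$ on $[-C\ell,C\ell]$. By Rosenthal's inequality, with high probability every $\hat\mu_k$ is within $n^{-1/3}$ of the average of $(\theta_j/B)^k$ over $j\notin I$.

Restoring the fold changes this average by $O(1/K)$, and rounding $\pi$ to the grid changes it by at most $D/K$. Thus

$$\max_{k\le D}\Big|\int(b/B)^k\,d(\hat\pi-\pi)\Big|\le CD2^{-D}.$$

For an entire function $h$, let $\|h\|$ be its maximum modulus on the complex disc of radius $2B$. Cauchy's estimates give $|\int h\,d(\hat\pi-\pi)|\le CD2^{-D}\|h\|$. The factor $e^{ub-qb^2}$ has modulus between $\kappa^{-1}$ and $\kappa$ on that disc. Hence the integrals of a polynomial $\psi$ under the two normalized laws differ by at most $e^{-D/2}\|\psi\|$. This proves the claim on moments.

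By Jackson's theorem, a 1-Lipschitz function vanishing at zero is within $C/D$ on $[-B,B]$ of a polynomial $\psi$ of degree at most $D/4$. Bernstein's growth bound gives $\|\psi\|\le C5^{D/4}$. Since $5^{1/4}<e^{1/2}$, we get $W_1\le C/D$.

Finally, under $\mathbb P^j_\theta$ the variable $X_j^\top v_j$ is conditionally normal with mean zero and bounded variance. By Lemma A.1(ii), it is $O(\sqrt\ell)$ with high probability under $\mathbb P_\theta$. ∎

### C.2 The risk of message passing

The functions $\Psi_n$ are nondecreasing, and they converge to $\Psi$ together with their derivatives, uniformly on compact subsets of $(0,\infty)$. Also $\Psi(t)<t$ for $t>t_*$. Under Condition 5.2(i), it follows that $t_n\to t_*$ and that, for any fixed $C$ and some $c>0$,

$$|\Psi_n(t)-t_n|\le(1-c)\,|t-t_n|\qquad\text{for }t\in[t_*-c,C]. \tag{C.1}$$

**Lemma C.2.** *Under Condition 5.2(i), for each fold and with high probability,*

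$$n^{-1}|v-\epsilon/\sigma^2|^2=\sigma^{-2}-1/t_n+O(e^{-cT}).$$

*Proof.* We use Gaussian conditioning [12], in the orthonormal form of [22]. Fix $\theta$, and fix $\epsilon$ with $|\epsilon|^2/n=\sigma^2+O(n^{-1/3})$. Put $W=\sqrt nX$ and $x^k=\theta-m^k$, and define $r^k=m^k+X^\top z^k$ in all coordinates. The algorithm, including $\hat\pi$, depends on $W$ only through the successive products $Wx^0,W^\top z^0,Wx^1,W^\top z^1,\dots$

*Step 1: a representation of $W$.* Let $a_0,\dots,a_T$ and $u_0,\dots,u_T$ be the Gram–Schmidt vectors of $(x^k)$ and $(z^k)$. At a degenerate step, use any new orthonormal vector determined by the past.

Given the past, the part of $Wa_k$ orthogonal to $u_0,\dots,u_{k-1}$ is standard normal on that subspace. Complete it with independent noise to $h_k\sim\mathcal N(0,I_n)$. Likewise, complete the part of $W^\top u_k$ orthogonal to $a_0,\dots,a_k$ to $g_k\sim\mathcal N(0,I_p)$. All the $h_k$ and $g_k$ are independent. Collect the four families as the columns of $A,U,H,G$. Then

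$$Wa_k=h_k+UG^\top a_k-\sum_{i<k}(u_i^\top h_k)u_i-\sum_{i\ge k}(g_i^\top a_k)u_i,$$

$$W^\top u_k=g_k+AH^\top u_k-\sum_{i\le k}(a_i^\top g_k)a_i-\sum_{i>k}(h_i^\top u_k)a_i.$$

Each coefficient in the sums pairs a unit vector with a later Gaussian vector, so it is standard normal. Hence, with high probability, for all $x$ in the span of $A$ and $z$ in the span of $U$,

$$|Wx-HA^\top x-UG^\top x|\le\ell^2|x|,\qquad|W^\top z-GU^\top z-AH^\top z|\le\ell^2|z|. \tag{C.2}$$

*Step 2: concentration.* For $\chi\in\mathbb R^{T+1}$, let $m(\chi)=\eta_\pi(\theta+G\chi,|\chi|^2)$, taken coordinatewise, and let $\beta(\chi)=n^{-1}\sum_j\eta'_\pi((\theta+G\chi)_j,|\chi|^2)$. With high probability, uniformly over $c\le|\chi|\le C$,

$$\frac{|\theta-m(\chi)|^2}n=\frac pn\,\mathrm{mmse}_\pi(|\chi|^2)+O(n^{-1/3}),\qquad\frac{G^\top(\theta-m(\chi))}n=-\beta(\chi)\chi+O(n^{-1/3}). \tag{C.3}$$

Indeed, for fixed $\chi$ these are sums of independent sub-Gaussian terms. Their means agree by the definition of $\pi$ and by Stein's identity. An $n^{-2}$-net has only $e^{O(T\ell)}$ points, so a union bound applies.

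With high probability, the quantities $\|H^\top H/n-I\|_{op}$, $|H^\top\epsilon|/n$ and $|G^\top\theta|/n$ are also $O(n^{-1/3})$. Moreover $\|G\|_{op}\le C\sqrt n$, and all rows of $G$ have norm $O(\sqrt\ell)$.

*Step 3: induction.* Define

$$\rho_k=e^{-D/4}+n^{-1/2}\,\big|z^k-\epsilon-HA^\top x^k/\sqrt n\big|.$$

By (C.2), $\rho_0\le2e^{-D/4}$. Suppose that $\rho_k$ is below a small constant. Since $|x^k|\le C\sqrt n$,

$$\tau_k^2=\sigma^2+|x^k|^2/n+O(\rho_k),\qquad\epsilon^\top z^k/n=\sigma^2+O(\rho_k). \tag{C.4}$$

Put $\chi_k=U^\top z^k/\sqrt n$, so that $|\chi_k|=\tau_k$. The second bound in (C.2) gives $|r^k-\theta-G\chi_k|\le C\sqrt n\rho_k$.

The functions $\eta_{\hat\pi}$ and $\eta'_{\hat\pi}$ are $C$-Lipschitz in $r$, because their derivatives are scaled cumulants of laws on $[-B,B]$. By Lemma C.1, they are within $Ce^{-D/2}$ of $\eta_\pi$ and $\eta_\pi'$ at the coordinates of $\theta+G\chi_k$. The omitted fold contributes a relative error $O(K^{-1/2})$. Therefore

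$$|m^{k+1}-m(\chi_k)|\le C\sqrt n\rho_k,\qquad|\beta_k-\beta(\chi_k)|\le C\rho_k.$$

By (C.3), $UG^\top x^{k+1}/\sqrt n=-\beta_kz^k+O(\sqrt n\rho_k)$. Substitute this and (C.2) into $z^{k+1}=\epsilon+Xx^{k+1}+\beta_kz^k$. The two multiples of $z^k$ cancel, and $\rho_{k+1}\le C\rho_k$. As $T=o(D)$, we conclude that $\rho_k\le e^{-D/5}$ for all $k\le T$.

Now (C.3) and (C.4) give $\tau_{k+1}^2=\Psi_n(\tau_k^2)+O(e^{-D/5})$. They also give $\tau_0^2\ge t_n-o(1)$, because $\Psi_n\le\sigma^2+|\theta|^2/n$. By (C.1), $\tau_T^2=t_n+O(e^{-cT})$. The projection in step 3 of the algorithm is inactive, and (C.4) yields

$$n^{-1}|z^T/\tau_T^2-\epsilon/\sigma^2|^2=\sigma^{-2}-\tau_T^{-2}+O(e^{-D/5}).\qquad∎$$

### C.3 The optimal risk

Fact 5.1 has no rate and concerns i.i.d. coefficients. We obtain a rate by the standard perturbation and cavity method (cf. [10, 11]), and use Fact 5.1 only to identify the fixed point.

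**Lemma C.3.** *If $\Phi$ has a unique minimizer $t_0$, then $\mathcal R^*\to\sigma^{-2}-1/t_0$. Under Condition 5.2, $\mathcal R^*\ge\sigma^{-2}-1/t_n-n^{-c}$.*

*Proof.* Let the noise variance be $1/s$, with $s$ near $s_0=\sigma^{-2}$. In the shuffled model, let $I^\circ(s)$ be the mutual information and $nM^\circ(s)$ the minimum mean squared error for $X\theta$. Then $\mathcal R^*=s_0^2M^\circ(s_0)$.

We compare with an auxiliary model in which the $\theta_j$ are i.i.d. from $\pi$ and we also observe $\sqrt\lambda\,\theta+g'$, with $g'$ standard normal. Let $I(s,\lambda)$ be its mutual information and $\langle\cdot\rangle$ the posterior expectation. Put

$$M=\frac1n\mathbb E|X\theta-\langle X\theta\rangle|^2,\qquad E=\frac1n\mathbb E|\theta-\langle\theta\rangle|^2.$$

Let $(w,r,m_w)$ stand for either $(X\theta,s,M)$ or $(\theta,\lambda,E)$. The Gaussian channel identities [23, 24] state that

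$$\partial_rI=\tfrac n2\,m_w,\qquad\partial_rm_w=-\tfrac1n\,\mathbb E\|\mathrm{Cov}(w\mid\text{data})\|_F^2. \tag{C.5}$$

They also hold for $I^\circ$ and $M^\circ$.

*Step 1: limits.* Suppose two signals in $\mathbb R^n$ have second moments at most $nP$ and are observed in Gaussian noise of variance $1/s$. By [25], their mutual informations differ by at most $C\sqrt{n(1+P)}$ times their $W_2$ distance. We apply this given $X$.

Couple an i.i.d. vector to a rearrangement of $\theta^\circ$ by matching ranks, with ties broken at random. The rearrangement is uniform. The expected squared distance is $O(\sqrt n)$, since the empirical law of the i.i.d. vector is within $O(p^{-1/2})$ of $\pi$ in expected $W_1$ distance. Thus

$$|I^\circ(s)-I(s,0)|\le Cn^{3/4}. \tag{C.6}$$

The same continuity lets us replace $\pi$ by $\pi_\infty$ at cost $o(n)$. Also $|I(s,\lambda)-I(s,0)|\le Cn\lambda$. By Fact 5.1, for any $\lambda\to0$, the concave functions $I^\circ/n$ and $I(\cdot,\lambda)/n$ converge to $\min_t\Phi$, regarded as a function of $s$.

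Since the minimizer at $s_0$ is unique, the envelope theorem shows that this limit is differentiable there. Convergence of derivatives of concave functions then gives

$$M^\circ(s_0),\ M(s,\lambda)\ \longrightarrow\ \frac1{s_0}-\frac1{s_0^2t_0}\qquad\text{as }n\to\infty,\ s\to s_0,\ \lambda\to0. \tag{C.7}$$

This proves the first claim.

*Step 2: concentration.* Put $h=n^{-1/8}$. The function $m_w$ is bounded and nonincreasing in $r$. Over an interval of length $h$, the average of $-\partial_rm_w$ is therefore $O(1/h)$, and the average of $m_w(r)-m_w(r+h^2)$ is $O(h)$. By Markov's inequality, some $(s,\lambda)\in[s_0+h,s_0+2h]\times[0,h]$ satisfies

$$\mathbb E\|\mathrm{Cov}(w\mid\text{data})\|_F^2\le Cn/h,\qquad m_w(r)-m_w(r+h^2)\le Ch \tag{C.8}$$

for both choices of $w$, and for the models with $p$ and with $p-1$ columns. Fix this point.

Write $d=\theta-\theta'$ and $g=\sqrt s\,\epsilon$, and consider

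$$\imath=-\log\int\exp\Big(-\frac s2|Xd|^2-\sqrt s\,g^\top Xd-\frac\lambda2|d|^2-\sqrt\lambda\,g'^\top d\Big)\,\pi^{\otimes p}(d\theta').$$

Since $|d|\le C\sqrt n$, its gradient in $(\sqrt nX,g,g',\theta)$ has mean square $O(n)$. Moreover $\partial_{\theta_j}^2\imath\le s|X_j|^2+\lambda$. Resampling $\theta_j$ therefore increases $\imath$ by at most $C(|\partial_{\theta_j}\imath|+|X_j|^2+1)$. The Gaussian Poincaré inequality and the one-sided Efron–Stein inequality give $\mathrm{Var}\,\imath\le Cn$, for all bounded $s$ and $\lambda$.

Realize the channel for $w$ as the process $uw+\mathsf W_u$, where $\mathsf W$ is a Brownian motion. Itô's formula gives

$$d\imath_u=\tfrac12|w-\langle w\rangle_u|^2\,du+(w-\langle w\rangle_u)^\top d\mathsf W_u.$$

Hence $\int_r^{r+h^2}|w-\langle w\rangle_u|^2du$ has standard deviation $O(\sqrt n)$. On this interval, (C.8) gives $\mathbb E|\langle w\rangle_u-\langle w\rangle_r|^2\le Cnh$. By Cauchy–Schwarz,

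$$\mathbb E\Big|\frac{|w-\langle w\rangle|^2}n-m_w\Big|\le C\big(n^{-1/2}h^{-2}+\sqrt h\big)\le Cn^{-1/16}. \tag{C.9}$$

*Step 3: the first equation.* Let $q=s-s^2M=s^2\,\mathbb E|\langle\epsilon\rangle|^2/n$. Draw independent posterior samples $\theta^1,\theta^2$, and put $\epsilon^i=y-X\theta^i$. Given the data, $\theta,\theta^1,\theta^2$ are i.i.d.

We have $nM=-\mathbb E[\epsilon^\top X(\theta-\theta^1)]$. Gaussian integration by parts in $X$, with $\theta$, $\epsilon$ and $g'$ held fixed, gives

$$M=s\,\mathbb E\Big[\frac{\epsilon^\top\epsilon^1}n\cdot\frac{(\theta-\theta^1)^\top(\theta^2-\theta^1)}n\Big].$$

Center the three vectors in the second factor at $\langle\theta\rangle$. By (C.8) and (C.9), this bounded factor is within $n^{-c}$ of $E$ in $L^2$. The first factor has mean $q/s^2$ and bounded second moment. So $M=qE/s+O(n^{-c})$, that is,

$$q\,(1/s+E)=1+O(n^{-c}). \tag{C.10}$$

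*Step 4: the second equation.* Set the last coefficient to zero, and omit its side observation for the moment. In this step, brackets refer to the model with $p-1$ columns. For $|b|\le B$, put

$$a^i=sb\,\epsilon^i/\sqrt n,\qquad\bar a=\langle a^1\rangle,\qquad x=\sqrt nX_p.$$

By Lemma A.1(iii), the likelihood ratio of the data for $\theta_p=b$ is within $Cn^{-1/3}$ of $\langle e_{a^1}(x)\rangle$ in $L^1$. Next, Gaussian integration and Jensen's inequality give

$$\mathbb E_x\big(\langle e_{a^1}(x)\rangle-e_{\bar a}(x)\big)^2=\langle e^{a^1\cdot a^2}\rangle-2\langle e^{a^1\cdot\bar a}\rangle+e^{|\bar a|^2}\le\langle e^{a^1\cdot a^2}\rangle-e^{|\bar a|^2}.$$

By (C.8), $a^1\cdot a^2-|\bar a|^2$ is $O(n^{-c})$ in $L^2$. Each fixed exponential moment of $|\epsilon|^2/n$ is bounded. So the right side has expectation $O(n^{-c})$.

Restore the side observation. The joint law of $\theta_p$ and the data is now within $O(n^{-c})$, in total variation, of a model where $\theta_p$ is seen only through a Gaussian channel of signal-to-noise ratio $s^2|\langle\epsilon\rangle|^2/n+\lambda$.

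Note that $|\langle\epsilon\rangle|^2=\langle|\epsilon|^2\rangle-\langle|\epsilon-\langle\epsilon\rangle|^2\rangle$. By (C.9), the ratio is within $O(n^{-c})$ in $L^1$ of the value $q'$ of $q$ for $p-1$ columns. By the chain rule, the mutual informations for $p$ and $p-1$ columns differ by $O(1)$. Taking difference quotients over $[s,s+h^2]$ and using (C.8) gives $|q-q'|\le Ch$. The scalar mmse is Lipschitz in the signal-to-noise ratio, so

$$E=\frac pn\,\mathrm{mmse}_\pi(1/q)+O(n^{-c}). \tag{C.11}$$

*Step 5: conclusion.* By (C.10) and (C.11), $t=1/q$ satisfies $t=\Psi_n(t)+O(n^{-c})$. By (C.7) and Condition 5.2(ii), $t\to t_*$. Then (C.1) gives $t=t_n+O(n^{-c})$.

Finally, the mean squared errors are nonincreasing in $s$ and $\lambda$. By (C.5) and (C.6),

$$M^\circ(s_0)\ge\frac2{nh}\big(I^\circ(s_0+h)-I^\circ(s_0)\big)\ge M(s,\lambda)-Cn^{-1/8}.$$

Since $s^2M=s-1/t$ and $|s-s_0|\le2h$, the second claim follows. ∎

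### C.4 Completing the proof

Lemma C.2 and a union bound over the folds give

$$\mathbb E\max_j\frac1n\Big|v_j-\frac\epsilon{\sigma^2}\Big|^2\le\sigma^{-2}-\frac1{t_n}+Ce^{-cT}. \tag{C.12}$$

The exceptional event is harmless because $|v_j|\le2B\sqrt n$. By (4.1) and Lemma C.3, every auditor has $\mathrm{Bias}^2\le\kappa e^{-cT}$. Since $T/\sqrt\ell\to\infty$, part (a) follows from (3.1).

For (b), let the auditor draw $J$ uniformly from $S$, and return $\phi=0$ if $S$ is empty. With $\phi(b)=w_Jb/B$, Lemma C.1 bounds the left side of (5.1) by

$$B\cdot\mathrm{Bias}+Ce^{-D/2}. \tag{C.13}$$

Lemma C.1 also gives $\Pi_j(C_j)\ge1-\alpha-C\ell^{1/4}/D$ for all $j$, except with probability $O(n^{-8})$. With $\phi(b)=\mathbb I\{b\notin C_J\}$, the left side of (5.2) is therefore at most

$$\mathrm{Bias}+C\ell^{-1/2}. \tag{C.14}$$

This proves (b), after decreasing $c$.

For (c), select the single index that maximizes $1-\Pi_j^*(C_j')$ if this maximum exceeds $\alpha'$, and select nothing otherwise. The hypothesis gives

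$$\mathbb E\max_j\big(1-\Pi_j^*(C_j')-\alpha'\big)_+\to0.$$

By (a) and Lemma C.1, with probability tending to one, every $C_j'$ extended by $\ell^{-1/4}$ on each side has $\hat\Pi_j$-mass at least $1-\alpha$. The claim now follows from the definition of $C_j$. ∎

## D Proof of Theorem 3

For (a), let $\bar\theta=\mathbb E[\theta\mid X,y]$. Select the index that maximizes $|\tilde\theta_j-\bar\theta_j|$, and take its weight to be the sign of $\tilde\theta_j-\bar\theta_j$. The hypothesis gives $\mathbb E\max_j|\tilde\theta_j-\bar\theta_j|\le\delta$. By the orthogonality of conditional expectation,

$$\mathcal R(\tilde v)-\mathcal R^*=\frac{\mathbb E|X(\tilde\theta-\bar\theta)|^2}{n\sigma^4}\le\frac{2Bp}{n\sigma^4}\,\mathbb E\Big[\|X\|_{op}^2\max_j|\tilde\theta_j-\bar\theta_j|\Big]\le C\delta+e^{-cn}.$$

The limit follows from the first claim of Lemma C.3.

For (b), the bounds (C.12)–(C.14) do not use Condition 5.2(ii). By (C.13) or (C.14), the given rule yields an auditor with $\mathrm{Bias}\ge\delta/(2B)$ for large $n$. Each call to this auditor needs one call to the rule and one run of DebiFold. Theorem 1 and (C.12) give

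$$\mathcal R(v^+)\le\sigma^{-2}-\frac1{t_n}-\frac{\delta^2}{4B^2}\,e^{-C\sqrt\ell}+Ce^{-cT}+n^{-1/5}.$$

The last two terms are of smaller order than the gain. Increasing $C$ completes the proof. ∎
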